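# Optimal noise for the private mean of a filtered dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust mean estimators finish with a certificate: the points they keep have bounded covariance, or are resilient. We ask how much noise differential privacy requires on a dataset that carries such a certificate. For $n$ points of radius $B$ and covariance at most $\mathbf I$, we determine the optimal error up to constants. The factor $\log(1/\delta)$ in the variance of the Gaussian mechanism is replaced by $\min\{\log(1/\delta),\,1+\varepsilon n/B^2\}$. The new upper bound comes from COMET, a polynomial time algorithm that shrinks its noise along the data. COMET also attains the minimax error for corrupted heavy-tailed samples at every sample size $n\gtrsim\log(1/\delta)/\varepsilon$. For resilient datasets we give an exponential time algorithm whose error does not depend on $\delta$. A new lower bound argument shows that it is optimal for fixed $\varepsilon$ and $n\ge d^{1.01}$.

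## 1 Introduction

A private mean estimator usually clips the data and adds noise. For $n$ points in $\mathbb R^d$ within distance $B$ of their mean, the Gaussian mechanism is $(\varepsilon,\delta)$-differentially private (DP) with error of order $B\sqrt{d\log(1/\delta)}/(\varepsilon n)$. This is optimal in the worst case [23].

A robust estimator knows more about its data than a radius. Liu, Kong, Kakade and Oh [18] gave two estimators that are both robust and private, and each checks a certificate before it answers. Their algorithm PRIME filters until the empirical covariance is small, but then calibrates its noise to the clipping radius alone. Their exponential time algorithm checks that deleting any $\alpha n$ points barely moves the mean. It uses this resilience to reduce the noise, but needs $\alpha n\gtrsim d/\varepsilon$.

This suggests a question that involves no distribution: *what is the least error with which the mean of a certified dataset can be released?* Privacy must hold on all inputs, and accuracy only on the certified ones. Throughout, $L=\log(1/\delta)$.

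**Bounded covariance.** For this certificate we find the answer up to constants.

**Theorem 1** (Informal Theorem 5, polynomial time). *On datasets of radius $B$ and covariance at most $\mathbf I$, the optimal error is*
$$\Theta\Big(\frac{B\sqrt d}{\varepsilon n}\sqrt{\min\{L,\;1+\varepsilon n/B^2\}}\Big).$$

The certificate allows at most $n/B^2$ copies of a point at distance $B$ from the mean. So $\delta$ has a price only when more than about $1/\varepsilon$ copies are allowed.

**Corrupted heavy-tailed samples.** The same algorithm closes the gaps in [18, Table 2] and covers samples much smaller than the dimension.

**Theorem 2** (Informal Theorem 4 and Proposition 3.1, polynomial time). *Let $n\gtrsim L/\varepsilon$ samples be drawn from a distribution with covariance at most $\mathbf I$, and let a small fraction $\alpha$ be corrupted. The optimal error for the population mean is*
$$\Theta\Big(\sqrt\alpha+\sqrt{\frac d{\varepsilon n}}+\frac d{\varepsilon n}\Big).$$

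For $n\gtrsim d/\varepsilon$ this rate was known up to logarithmic factors [13, 19]. For smaller $n$, earlier bounds use the Gaussian mechanism and lose a factor $\sqrt L$ [8, 12, 25]. For example, locating the mean to within $O(\sqrt d)$ now takes $O((\sqrt d+L)/\varepsilon)$ samples instead of $\widetilde O((\sqrt{dL}+L)/\varepsilon)$.

**Resilient datasets.** Resilience remains useful far below the threshold $\alpha n\approx d/\varepsilon$.

**Theorem 3** (Informal Theorem 6, exponential time). *Let $L/\varepsilon\lesssim\alpha n\le d/\log(e/\alpha)$. On $(\sigma,\alpha)$-resilient datasets one can achieve error*
$$O\Big(\frac\sigma\varepsilon\sqrt{\frac{d\log(e/\alpha)}{\alpha n}}\Big).$$
*This is optimal, including the logarithm, if $\alpha$ is constant or $\varepsilon^2n/d\ge\alpha^{-\Omega(1)}$.*

| Certificate | Earlier upper bound | Upper bound (this paper) | Lower bound (this paper) |
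|---|---|---|---|
| Radius $B$, covariance $\preceq\mathbf I$ | $\frac{B\sqrt{dL}}{\varepsilon n}$ [25]; $\widetilde O(\sqrt{d/(\varepsilon n)})$ if $n\gtrsim d/\varepsilon$ [13, 19] | $\frac{\sqrt d}{\varepsilon n}\sqrt{\min\{B^2L,B^2+\varepsilon n\}}$ | matching |
| $(\sigma,\alpha)$-resilience | $\sigma$, if $\alpha n\gtrsim d/\varepsilon$ [18, 19] | $\frac\sigma\varepsilon\sqrt{\frac d{\alpha n}\log\frac e\alpha}$ | $\frac\sigma\varepsilon\sqrt{\frac d{\alpha n}\log(2+\frac{\varepsilon^2n}d)}$ |

Table 1: Error for the mean of a certified dataset, up to constants. The last two columns hold in the ranges of Theorems 5 and 6.

### 1.1 Technical contributions

The privacy loss of the Gaussian mechanism is linear in the noise, and its tail causes the factor $\sqrt L$. We subtract the scatter matrix of the data from the covariance of the noise. Adding a point then moves the mean towards that point and also narrows the noise in its direction. The privacy loss becomes a concave parabola, which is bounded above.

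To bound the loss below, each point must be left out with constant probability. We achieve this, and enforce the covariance certificate, by drawing one uniform point from a convex body. This replaces both range estimation and iterative filtering.

Our lower bound for resilience obtains a logarithmic factor without duplicating records. After smoothing, the error of an accurate algorithm carries only $O(d)$ bits about the data. It is therefore nearly independent of a typical record, and must hide that record as additive noise would.

### 1.2 Preliminary on differential privacy

Two datasets in $(\mathbb R^d)^n$ are *neighbors* if they differ in one entry. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in E)+\delta$$
for all neighbors $S,S'$ and all events $E$. For datasets differing in $g$ entries, this gives the same inequality with $(g\varepsilon,\,ge^{g\varepsilon}\delta)$. We assume $\varepsilon\le1$ and $\delta\le1/2$. An algorithm may decline to answer by returning $\emptyset$.

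### 1.3 Problem formulation

For a set $T$ of entries, let $\mu(T)$ be its mean. Its scatter matrix is
$$A(T)=\sum_{i\in T}(x_i-\mu(T))(x_i-\mu(T))^\top=\frac1{|T|}\sum_{i<j\in T}(x_i-x_j)(x_i-x_j)^\top.\tag{1}$$

**Definition 1.1.** The class $\mathcal C(B)$ consists of the datasets $S$ with $A(S)\preceq n\mathbf I$ and $\max_i\|x_i-\mu(S)\|\le B$. The class $\mathcal R(\sigma,\alpha)$ consists of the *$(\sigma,\alpha)$-resilient* datasets [22], those with $\|\mu(T)-\mu(S)\|\le\sigma$ whenever $|T|=(1-\alpha)n$.

For a class $\mathcal D$, let $\mathrm{Err}(\mathcal D)$ be the infimum of those $\eta$ for which some $(\varepsilon,\delta)$-DP algorithm has $\|\hat\mu-\mu(S)\|\le\eta$ with probability at least $0.9$ on every $S\in\mathcal D$. The mean may lie anywhere in $\mathbb R^d$.

**Assumption 1.** The clean dataset is either

- (a) $n$ i.i.d. samples from a distribution with mean $\mu$ and covariance $\Sigma$, or
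- (b) a fixed dataset with empirical mean $\mu$ and empirical covariance $\Sigma$.

In both cases $\Sigma\preceq\mathbf I$ and $\operatorname{Tr}\Sigma\le B^2\le d$. An adversary who sees the clean dataset replaces at most $\alpha n$ entries.

**Notations.** Norms are Euclidean or spectral. The letters $c$ and $C$ denote small and large universal constants that may change between occurrences. Run-times count real arithmetic operations.

**Outline.** We present COMET in §2 and its guarantees in §3. We treat resilience in §4. Related work and the remaining proofs are in the appendices.

## 2 COMET: efficient algorithm under a covariance certificate

### 2.1 Compensated Gaussian noise

Fix $\Lambda>0$ and an integer $N\ge1$. For a set $T$ with $A(T)\preceq\Lambda\mathbf I$, define
$$P_T=\mathcal N(\mu(T),V_T),\qquad V_T=\frac{2\Lambda\mathbf I-A(T)}{N^2}.$$

**Lemma 2.1.** *Let $|T|\ge N+1$ and $A(T)\preceq\Lambda\mathbf I$. For $i\in T$ and $T^-=T\setminus\{i\}$, the densities satisfy $P_T\le\sqrt{2e}\,P_{T^-}$ everywhere.*

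*Proof.* Let $t=|T^-|$ and $\Delta=\mu(T)-\mu(T^-)=(x_i-\mu(T^-))/(t+1)$. Then $A(T)=A(T^-)+t(t+1)\Delta\Delta^\top$, so
$$V_T=V_{T^-}-\kappa\Delta\Delta^\top,\qquad\kappa=t(t+1)/N^2\ge1.$$
Also $V_T\succeq\Lambda\mathbf I/N^2\succeq V_{T^-}/2$.

Choose affine coordinates in which $P_{T^-}$ is standard and $\Delta=\beta e_1$. The two laws then differ only in the first coordinate, where $P_T$ has mean $\beta$ and variance $\omega^2=1-\kappa\beta^2\ge1/2$. By Cauchy–Schwarz,
$$y_1^2\le\Big(\frac{(y_1-\beta)^2}{\omega^2}+\frac1\kappa\Big)(\omega^2+\kappa\beta^2)=\frac{(y_1-\beta)^2}{\omega^2}+\frac1\kappa.$$
The density ratio is therefore at most $\omega^{-1}e^{1/(2\kappa)}\le\sqrt{2e}$. ∎

### 2.2 Filtering with one sample from a convex body

Given $x_1,\dots,x_m$, define
$$K=\Big\{w\in[-2,1]^m:\ \frac1N\sum_{i<j}(w_i+w_j)_+\,(x_i-x_j)(x_i-x_j)^\top\preceq\Lambda\mathbf I\Big\}$$
and $T(w)=\{i:w_i\ge1/2\}$. This body has three useful properties.

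1. It is convex, since the quadratic form of the sum at any fixed vector is convex in $w$. It contains $[-2,0]^m$.
2. If $w\in K$ and $|T(w)|\ge N$, then $A(T(w))\preceq\Lambda\mathbf I$, by (1).
3. If $w_i\le-1$, then $x_i$ does not appear in the constraint.

### 2.3 COMET: COMpensated mean EsTimation

Let $\pi(t)=0$ for $t<N$, and $\pi(t)=\min\{1,e^{t-2N}\}$ otherwise.

> **Algorithm 1: COMET**
>
> **Input:** $S$, $\varepsilon$, $B$, with $\varepsilon n\ge1600$. Set $m=\lfloor\varepsilon n/20\rfloor$, $N=\lfloor m/16\rfloor$ and $\Lambda=C_0(m+B^2)$, where $C_0$ is a large constant.
>
> 1. Draw $m$ uniformly random entries $x_1,\dots,x_m$ of $S$, without replacement in case (a) and with replacement in case (b).
> 2. Draw $w$ uniformly from $K$ and let $T=T(w)$.
> 3. With probability $\pi(|T|)$, output $\hat\mu\sim P_T$. Otherwise output $\emptyset$.

**Lemma 2.2.** *Let $Q$ and $Q'$ be the output laws of steps 2–3 on two lists of $m$ points that differ in one entry. Then $Q(E)\le18\,Q'(E)+e^{-N}/2$ for every event $E$.*

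*Proof.* Let $Q_T$ be the output law of step 3. For $w\in K$, $T=T(w)$ and $i\in T$, we claim that
$$Q_T(E)\le7\,Q_{T\setminus\{i\}}(E)+e^{-N}.\tag{2}$$
If $|T|\le N$, the law on the right is concentrated on $\emptyset$, and $\pi(|T|)\le e^{-N}$. If $|T|>N$, then $\pi(|T|-1)\le\pi(|T|)\le e\,\pi(|T|-1)$. The claim then follows from Lemma 2.1 and $e\sqrt{2e}\le7$.

Suppose the lists differ in entry $m$. Let $K^-\subseteq[-2,1]^{m-1}$ be the body of the common entries, with the same $N$ and $\Lambda$. Let $Q^-$ be the resulting output law. By property 3,
$$K^-\times[-2,-1]\ \subseteq\ K\ \subseteq\ K^-\times[-2,1].$$
So $\operatorname{vol}K/\operatorname{vol}K^-\in[1,3]$, and restricting to $w_m\le-1$ gives $Q(E)\ge Q^-(E)/3$. The same holds for $Q'$.

For the upper bound, the range $w_m<1/2$ has length $5/2$. On the remaining range, of length $1/2$, we use (2). This gives
$$Q(E)\le\tfrac52Q^-(E)+\tfrac12\big(7Q^-(E)+e^{-N}\big)=6Q^-(E)+e^{-N}/2.\qquad∎$$

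## 3 Analyses of COMET

**Theorem 4.** *COMET can be implemented in polynomial time, and is $(\varepsilon,\delta)$-DP if $n\ge CL/\varepsilon$. Under Assumption 1, let $\alpha\le c$, $\zeta\le1/2$ and $n\ge C\log(1/\zeta)/\varepsilon$. Then with probability $1-\zeta$,*
$$\|\hat\mu-\mu\|\le C\Big(\sqrt\alpha+\sqrt{\frac{d+\log(1/\zeta)}{\varepsilon n}}+\frac{B\sqrt d}{\varepsilon n}\Big).$$

The proof is in Appendix B. The algorithm does not take $\alpha$, $\zeta$ or $\delta$ as input. The next two results, proved in Appendix C, show in what sense it is optimal.

**Theorem 5.** *Let $0<B^2\le\min\{n,d\}$, $e^{-d}\le\delta\le c\varepsilon^2/d$ and $n\ge CL/\varepsilon$. Then*
$$\mathrm{Err}(\mathcal C(B))=\Theta\Big(\frac{\sqrt d}{\varepsilon n}\sqrt{\min\{B^2L,\;B^2+\varepsilon n\}}\Big),$$
*and the upper bound is attained in polynomial time.*

The condition $B^2\le n$ loses nothing, because the covariance bound already forces radius at most $\sqrt n$.

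**Proposition 3.1.** *Let $\varepsilon n\ge1$ and $\delta\le\varepsilon/\sqrt d$. Suppose an $(\varepsilon,\delta)$-DP algorithm has error at most $\eta$ with probability $0.9$ whenever Assumption 1(a) holds with $B^2=d$. Then*
$$\eta\ge c\Big(\sqrt\alpha+\sqrt{\frac d{\varepsilon n}}+\frac d{\varepsilon n}\Big).$$

## 4 Exponential time algorithm under a resilience certificate

**Novelty.** The exponential mechanism of [18] pays for the volume of a $d$-dimensional ball, which forces $\varepsilon\alpha n\gtrsim d$. We instead compare the upper and lower envelopes of Gaussians centered at the means of large subsets. The ratio of their masses is controlled by the number of subsets, and the dimension does not enter.

**Algorithm.** Let $k=\alpha n$ be an integer, with $\alpha\le1/2$. Set
$$H=k\log(e/\alpha),\qquad s=\frac{120\,\sigma\sqrt H}{\varepsilon k},\qquad k_0=\lfloor k/4\rfloor,\qquad\varepsilon_0=\varepsilon/3.$$
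For $0\le j\le k$, define
$$D_j(y)=\max_{|J|=j}\ \min_{T\subseteq[n]\setminus J,\ |T|=n-k}\|y-\mu(T)\|,\qquad q_j=e^{-D_j^2/(2s^2)},\qquad Z_j=\int q_j.$$

> **Algorithm 2: Private mean of a resilient dataset**
>
> 1. Let $\Gamma(S)$ be the largest $t\in\{0,\dots,2k_0\}$ with $Z_{2k_0-t}\le e^{\varepsilon_0k_0/2}Z_{2k_0+t}$.
> 2. If $\Gamma(S)+\mathrm{Lap}(1/\varepsilon_0)<3k_0/2$, output $\emptyset$.
> 3. Output a sample from the density proportional to $F=\sum_{j=k_0}^{2k_0}e^{\varepsilon_0j}q_j$.

**Analysis.** The following results are proved in Appendix D.

**Theorem 6.** *Let $k\ge CL/\varepsilon$ and $k\log(e/\alpha)\le d$. Algorithm 2 is $(\varepsilon,\delta)$-DP and gives*
$$\mathrm{Err}(\mathcal R(\sigma,\alpha))\le C\,\frac\sigma\varepsilon\sqrt{\frac dk\log\frac e\alpha}.$$
*If also $\delta\le\min\{1/n,\,c\varepsilon^2/d\}$, then*
$$\mathrm{Err}(\mathcal R(\sigma,\alpha))\ge c\,\frac\sigma\varepsilon\sqrt{\frac dk\log\Big(2+\frac{\varepsilon^2n}d\Big)}.$$

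The logarithm is already necessary for uniformly random data.

**Corollary 4.1.** *Let $\varepsilon=1$, $n\ge Cd$ and $e^{-cd/\log n}\le\delta\le1/n$. The least error with which the sample mean of $n$ uniform points of $\{\pm1\}^d$ can be released, with probability $0.8$, is $\Theta\big((d/n)\sqrt{\log(n/d)}\big)$.*

**Run-time.** Evaluating $D_j$ directly requires enumerating exponentially many subsets. We do not know an efficient version.

## 5 Conclusion

A covariance certificate replaces $\log(1/\delta)$ in the Gaussian mechanism by $\min\{\log(1/\delta),1+\varepsilon n/B^2\}$, and no algorithm does better. Resilience also removes $\delta$ from the error, at a logarithmic price that cannot in general be avoided.

Two gaps remain. The bounds of Theorem 6 can differ by a factor of up to $\sqrt{\log(e/\alpha)}$ when $\varepsilon^2n/d$ is smaller than every power of $1/\alpha$. We also do not determine the exact population rate for sub-Gaussian distributions when $d/\varepsilon\ll n\ll d/\varepsilon^2$. Our constants are large, and we make no claim of practical advantage.

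# Appendix

## A Related work

**Private and robust mean estimation.** Heavy-tailed private estimation was studied in [15]. After [18], nearly optimal robust estimators were obtained in exponential time [19] and through sum-of-squares [13, 14]. These need $n\gtrsim d/\varepsilon$.

For smaller samples, the closest works are [8, 12, 25], whose upper bounds use the Gaussian mechanism. The $\sqrt L$ lower bound of [5] assumes only coordinate-wise tail bounds, as [18] points out. By Theorem 4, it does not extend to bounded covariance when $n\le d/\varepsilon$. Private release of the empirical mean of Gaussian samples is studied in [7].

**Techniques.** Gaussian noise with a data-dependent covariance appears in [3]. There the noise grows with the empirical covariance, whereas ours shrinks. Amplification by subsampling goes back to [16]. Lemma B.1 adapts the barrier method of [2], which was applied to samples in [6, 21].

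Algorithm 2 uses propose-test-release [9], a restricted exponential mechanism with a volume test [1, 3], and scores made monotone by optimizing over subsets [11, 17]. Appendix C follows the tracing method [4, 5, 10] and the duplication idea of [23].

## B Proof of Theorem 4

### B.1 Run-time and privacy

We use the following consequence of [20]. Suppose a convex body in $\mathbb R^m$ has a membership oracle, contains a known unit ball and has diameter $D$. Then one can draw a point of the body, with law within total variation $\tau$ of uniform, in time $\mathrm{poly}(m,D,\log(1/\tau))$.

The body $K$ qualifies with $D\le3\sqrt m$, and membership is a semidefiniteness test. We take $\tau=e^{-N}/40$. By Lemma 2.2, the implemented steps 2–3 satisfy $Q(E)\le18Q'(E)+e^{-N}$.

Let $S,S'$ be neighbors, and let $X$ count how often step 1 draws the differing entry. Let $p,p'$ be the probabilities of $E$ on $S,S'$, and let $p_0$ be their common value conditional on $X=0$. Then $p'\ge(1-m/n)p_0$.

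Redrawing the occurrences of the differing entry couples the subsample given $X=j$ to the subsample given $X=0$, at distance at most $j$. So the probability of $E$ given $X=j$ is at most $18^j(p_0+e^{-N})$. Both sampling schemes have $\mathbb E\,18^X\le e^{17m/n}$. Since $m/n\le\varepsilon/20$,
$$p\le e^{17m/n}\Big(\frac{p'}{1-m/n}+e^{-N}\Big)\le e^\varepsilon p'+3e^{-N}.$$
Finally, $3e^{-N}\le\delta$ when $n\ge CL/\varepsilon$.

### B.2 A large subset with small scatter

**Lemma B.1.** *Let $z_1,\dots,z_m$ be i.i.d. with mean zero and covariance $\Sigma\preceq\mathbf I$, where $\operatorname{Tr}\Sigma\le B^2$. Let $U,\ell>0$. With probability $1-4e^{-\ell}$, some $G\subseteq[m]$ satisfies*
$$m-|G|\le8mB^2/U+2\ell,\qquad\sum_{i\in G}z_iz_i^\top\preceq(2U+4m)\mathbf I.$$

*Proof.* Process the points in order. Let $M_t$ be the sum of $z_iz_i^\top$ over the points kept up to time $t$, and put
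$$R_t=((U+2t)\mathbf I-M_t)^{-1},\qquad R_t'=((U+2t)\mathbf I-M_{t-1})^{-1}.$$
Keep $z_t$ if $z_t^\top R_t'z_t\le1/2$. This maintains $M_t\prec(U+2t)\mathbf I$. The Sherman–Morrison formula gives $R_t\preceq R_t'+2R_t'z_tz_t^\top R_t'$, whether or not $z_t$ is kept. Hence
$$\mathbb E[R_t\mid z_1,\dots,z_{t-1}]\preceq R_t'+2R_t'^2\preceq R_{t-1},$$
because $\frac1{x+2}+\frac2{(x+2)^2}\le\frac1x$ for $x>0$.

Thus $\mathbb ER_t'\preceq\mathbf I/U$, and by Markov's inequality each point is dropped with probability at most $2B^2/U$. The set $\mathcal A$ of sequences with at most $4mB^2/U$ drops therefore has probability at least $1/2$.

Let $f(z)=\min_{y,y'\in\mathcal A}|\{i:z_i\notin\{y_i,y_i'\}\}|$. Talagrand's inequality for product measures [24, Theorem 3.1.1] states that $\mathbb E\,2^{f}\le\mathbb P(\mathcal A)^{-2}$. So $f(z)\le2\ell$ with probability at least $1-4e^{-\ell}$. Take minimizers $y,y'$. Let $G$ contain each index at which $z$ agrees with one of them and which was kept in that sequence. Both bounds follow. ∎

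### B.3 Accuracy

Let $\ell=\log(9/\zeta)$, and let $\mu+z_i$ be the clean value of the $i$-th subsampled entry. In both cases of Assumption 1, the $z_i$ are i.i.d. with mean zero and covariance $\Sigma$. By a Chernoff bound, at most $2\alpha m+\ell$ subsampled entries are corrupted, except with probability $e^{-\ell}$.

Apply Lemma B.1 with $U=\Lambda/160$ and remove the corrupted indices. With probability $1-5e^{-\ell}$, there is a set $G$ of uncorrupted indices with
$$\sum_{i\in G}z_iz_i^\top\preceq\frac\Lambda{40}\mathbf I,\qquad m-|G|\le b:=2\alpha m+3\ell+\frac{1280}{C_0}\min\{m,d\}.$$
Call this event $\mathcal E$. We choose the constants so that $b\le m/1000$.

**The body is large.** On $\mathcal E$, every $w$ in the cube with $w_i\le-1$ for all $i\notin G$ lies in $K$. Indeed, by (1) and $m\le20N$, its constraint matrix is at most
$$\frac{2|G|}NA(G)\preceq40\sum_{i\in G}z_iz_i^\top\preceq\Lambda\mathbf I.$$
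So, given the data, the uniform law on $K$ has density at most $3^b$ with respect to the uniform law on the cube. We may therefore bound failure probabilities as if $w$ were uniform on the cube and independent of $z$, and then multiply them by $3^b$.

**Two estimates under the product law.** The indicators $\xi_i=\mathbf 1\{w_i\ge1/2\}$ are then i.i.d. with mean $1/6$. First, $|T|\ge m/8$ except with probability $e^{-m/192}$, and $3^be^{-m/192}\le e^{-\ell}$.

Second, put $t=2d+2b+\ell$ and $\rho=\sqrt{\Lambda/t}$. Let $\phi$ clip to $[-\rho,\rho]$, so that $|x-\phi(x)|\le x^2/\rho$. For a unit vector $v$, the variables $\xi_i\phi(\langle v,z_i\rangle)$ have mean at most $1/\rho$ and variance at most $1$. Bernstein's inequality gives
$$\sum_{i\in T}\phi(\langle v,z_i\rangle)\le m/\rho+\sqrt{2mt}+2\rho t\le5\sqrt{\Lambda t}$$
except with probability $e^{-t}$. We take a union bound over a $1/2$-net of the sphere with at most $5^d$ points, noting that $3^b5^de^{-t}\le e^{-\ell}$.

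**The error.** Suppose that $\mathcal E$ and both estimates hold. Restricting the last sum to $G$ costs at most $b\rho$, and removing the clipping costs at most $\Lambda/\rho$. Passing from the net to the sphere gives $\|\sum_{i\in T\cap G}z_i\|\le14\sqrt{\Lambda t}$. Next,
$$|T\cap G|\,(\mu(T)-\mu)=\sum_{i\in T\cap G}z_i+\sum_{i\in T\setminus G}(x_i-\mu(T)).$$
The last sum has norm at most $\sqrt{b\Lambda}$, because $A(T)\preceq\Lambda\mathbf I$. Also $|T\cap G|\ge m/10$.

Since $|T|\ge2N$, step 3 outputs a sample. Its noise has norm at most $\sqrt{2\Lambda}(\sqrt d+\sqrt{2\ell})/N$, except with probability $e^{-\ell}$. Including the sampler's error, the total failure probability is at most $9e^{-\ell}=\zeta$. Otherwise
$$\|\hat\mu-\mu\|^2\le C\,\frac{(m+B^2)(d+\alpha m+\ell)}{m^2}\le C\Big(\alpha+\frac{d+\ell}m+\frac{B^2d}{m^2}\Big),$$
where we used $B^2\le d$ and $\ell\le m$. ∎

## C Proofs of Theorem 5 and Proposition 3.1

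In all lower bounds we replace the output $\emptyset$ by $0$.

### C.1 A family of hard datasets

**Lemma C.1.** *Let $\theta\sim\mathcal N(0,\tau^2\mathbf I)$ and $z_j=\theta+\xi_j$ for $j\in[r]$, with independent standard Gaussian $\xi_j$. Let $\hat\theta(z)$ be $(\varepsilon',\delta')$-DP, where $\varepsilon'>0$ is arbitrary. Put $h=\min\{\varepsilon',\sqrt{\varepsilon'}\}$ and assume $\delta'\le h/\sqrt d$. If $\mathbb P(\|\hat\theta-\theta\|<R)\ge1/2$, then*
$$d/2\le R\,(3rh+\sqrt d/\tau).$$

*Proof.* Let $\Pi$ be the projection onto the centered ball of radius $R$, and let $\Psi=\Pi(\hat\theta-\theta)$. The divergence of $\Pi$ equals $d$ inside the ball and is nonnegative outside. Integrating by parts in $\theta$, with $z$ and $\hat\theta$ fixed, gives
$$\frac d2\le\mathbb E\,(\operatorname{div}\Pi)(\hat\theta-\theta)=\mathbb E\Big\langle\Psi,\sum_j\xi_j-\frac\theta{\tau^2}\Big\rangle\le\sum_j\mathbb E\langle\Psi,\xi_j\rangle+\frac{R\sqrt d}\tau.$$

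Let $Y=\langle\Psi,\xi_j\rangle$. Define $Y'$ in the same way, but give the algorithm $\theta+\xi_j'$ in place of $z_j$, for a fresh Gaussian $\xi_j'$. Then $Y'$ is a mixture of centered Gaussians of variance at most $R^2$. Both $|Y|$ and $|Y'|$ are at most $R\|\xi_j\|$. So each use of privacy below, conditional on the inputs, costs an additive $\delta'R\,\mathbb E\|\xi_j\|\le Rh$.

If $\varepsilon'\le1$, comparing positive and negative parts gives
$$\mathbb EY\le(e^{\varepsilon'}-e^{-\varepsilon'})R/\sqrt{2\pi}+2Rh\le3Rh.$$
If $\varepsilon'>1$, put $t=R\sqrt{2\varepsilon'}$. Then
$$\mathbb EY\le t+e^{\varepsilon'}\mathbb E(Y'-t)_++Rh\le t+R/\sqrt{2\pi}+Rh\le3Rh.\qquad∎$$

**Lemma C.2.** *Let $e^{-d}\le\delta\le c\varepsilon^2/d$ and $n\ge CL/\varepsilon$. For a small constant $c_1$ and any integer $1\le g\le c_1L/\varepsilon$, there is a random dataset $S$ with the following properties.*

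1. *If an $(\varepsilon,\delta)$-DP algorithm has $\|\hat\mu-\mu(S)\|\le\eta$ with probability $0.6$, then $\eta\ge c\,d\sqrt{1+\varepsilon g}/(\varepsilon n)$.*
2. *With probability $0.9$, $S$ has radius at most $C\sqrt d$ and $A(S)\preceq C(gd+n)\mathbf I$.*
3. *If $g=1$, $k\le n/2$ and $k\log(en/k)\le d$, then $S$ is $(C\sqrt{kd}/n,\,k/n)$-resilient with probability $0.9$.*

*Proof.* Put $\varepsilon'=2g\varepsilon$, $h=\min\{\varepsilon',\sqrt{\varepsilon'}\}$ and $r_0=\lfloor c_2d/h^2\rfloor$, where $c_2$ is a small constant. We take $c_1\le\min\{c_2/2,1/8\}$. Then $h^2\le2c_1d$, so $r_0\ge1$. Let $r=\min\{r_0,\lfloor n/g\rfloor\}$, and draw $z_1,\dots,z_r$ as in Lemma C.1 with $\tau=\sqrt d/(rh)$.

- If $r=\lfloor n/g\rfloor$, fill $S$ with between $g$ and $2g$ copies of each $z_j$, and set $\lambda=1$.
- Otherwise use $g$ copies of each $z_j$, pad with zeros, and set $\lambda=rg/n$.

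*Part 1.* As a function of $z$, the estimate $\hat\mu/\lambda$ is $(\varepsilon',\delta')$-DP with $\delta'=2ge^{\varepsilon'}\delta$. Since $2g/h\le e^{\varepsilon'}/\varepsilon$ and $2\varepsilon'\le L/2$, we have $\delta'/h\le\sqrt\delta/\varepsilon\le1/\sqrt d$. Lemma C.1 therefore rules out every $R<d/(8rh)$.

On the other hand, $\mathbb E\|\mu(S)/\lambda-\theta\|^2\le2d/r$. For small $c_2$, this distance is at most $d/(32rh)$ with probability $0.9$. Hence
$$\eta\ge\frac{\lambda d}{32rh}\ge\frac{gd}{32nh}\ge\frac{d\sqrt{1+\varepsilon g}}{96\,\varepsilon n}.$$

*Part 2.* We have $\log r\le\log(d/\varepsilon^2)\le d$. Standard Gaussian bounds give $\max_j\|\xi_j\|\le C\sqrt d$ and $\|\sum_j\xi_j\xi_j^\top\|\le C(d+r)$ with probability $0.95$. In the unpadded case, centering at $\theta$ proves the claim. In the padded case $rh^2\ge c_2d/2$, so $r\|\theta\|^2\le Cd$ with probability $0.95$. Centering at $0$ then proves the claim.

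*Part 3.* There are at most $(en/k)^k\le e^d$ sets of at most $k$ indices. A union bound over these sets and a net shows that, with probability $0.95$, every sum of at most $k$ of the $\xi_j$ has norm at most $C\sqrt{kd}$. In the padded case $r\ge c_2d/4$, so also $k\|\theta\|\le Ck\le C\sqrt{kd}$ with probability $0.95$.

With the centering of part 2, every sum of $k$ entries thus has norm at most $C\sqrt{kd}$. So does $k\mu(S)$, which is the average of these sums. For $|T|=n-k$, resilience follows from
$$\mu(T)-\mu(S)=\frac1{n-k}\Big(k\mu(S)-\sum_{i\notin T}x_i\Big).\qquad∎$$

### C.2 Proof of Theorem 5

**Lower bound.** Take $g=\lfloor\min\{n/B^2,\,c_1L/\varepsilon\}\rfloor$, which is at least $1$ under the hypotheses. Multiply the dataset of Lemma C.2 by $cB/\sqrt d$. Since $gB^2\le n$ and $B^2\le d$, the result lies in $\mathcal C(B)$ with probability $0.9$. Part 1 of the lemma gives the bound.

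**Upper bound.** Theorem 4 in case (b), with $\alpha=0$, gives error $C\sqrt{d(B^2+\varepsilon n)}/(\varepsilon n)$.

The other branch is the Gaussian mechanism with the weighting idea of [25], which we recall. Let $\nu_i$ count the entries within $2B$ of $x_i$, and give $x_i$ the weight $(3\nu_i/n-2)_+$. On $\mathcal C(B)$ all weights equal $1$. Replacing one entry changes every other weight by at most $3/n$, so the total weight has sensitivity at most $4$.

Any two positively weighted points of two neighboring datasets are within $2B$ of a common entry, and hence within $4B$ of each other. The weighted mean therefore changes by $O(B/n)$ when both total weights are at least $n/2$. Use Laplace noise to test that the total weight exceeds $3n/4$, and then apply the Gaussian mechanism to the weighted mean. For $n\ge CL/\varepsilon$ this is $(\varepsilon,\delta)$-DP with error $CB\sqrt{dL}/(\varepsilon n)$. ∎

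### C.3 Proof of Proposition 3.1

Lemma C.1 with $r=n$, $\varepsilon'=\varepsilon$ and $\tau\to\infty$ gives $\eta\ge d/(6\varepsilon n)$. This also covers the middle term when $d>\varepsilon n$.

If $d\le\varepsilon n$, let $p=1/(30\varepsilon n)$. For $\theta\in\{\pm1\}^d$, put mass $p$ on each point $\theta_je_j/\sqrt p$ and the rest on $0$. This distribution has mean $\sqrt p\,\theta$ and second moment $\mathbf I$.

Output laws on neighbors are within total variation $e^\varepsilon-1+\delta\le3\varepsilon$. Flipping $\theta_j$ changes $np$ entries on average, so it moves the output law by at most $0.1$. For uniform $\theta$, the sign of $\hat\mu_j$ is therefore wrong with probability at least $0.45$. But $\eta<\sqrt{pd}/2$ would make the expected fraction of wrong signs at most $0.25+0.1$. Hence $\eta\ge\sqrt{pd}/2$.

The term $\sqrt\alpha$ is the standard non-private bound. It is dominated by the middle term if $\alpha n\le1$. Otherwise, compare a point mass at $0$ with the distribution that moves mass $\alpha/4$ to $2e_1/\sqrt\alpha$. With probability at least $3/4$, the adversary can reset all the nonzero samples to $0$, while the two means differ by $\sqrt\alpha/2$. ∎

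## D Proofs of Theorem 6 and Corollary 4.1

### D.1 Privacy of Algorithm 2

The functions $q_j$ are nonincreasing in $j$. Mark the quantities of a neighbor $S'$ with primes. Enlarging $J$ to a set of size $j+1$ that contains the differing index shows that $D_j\le D'_{j+1}$. Hence
$$q'_{j+1}\le q_j\qquad\text{and}\qquad q_{j+1}\le q'_j.\tag{3}$$
If $\Gamma(S)=t\ge1$, then
$$Z'_{2k_0-t+1}\le Z_{2k_0-t}\le e^{\varepsilon_0k_0/2}Z_{2k_0+t}\le e^{\varepsilon_0k_0/2}Z'_{2k_0+t-1}.$$
So $\Gamma$ has sensitivity $1$, and the test in step 2 is $\varepsilon_0$-DP.

Let $\beta=e^{-\varepsilon_0k_0/2}$, so that $5\beta\le\delta$. If either dataset has $\Gamma<k_0$, then both pass the test with probability at most $\beta$, and we are done.

Otherwise both satisfy $Z_{k_0}\le e^{\varepsilon_0k_0/2}Z_{2k_0}$. The term $j=k_0$ then carries at most a $\beta$ fraction of $\int F$, and likewise of $\int F'$. By (3),
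$$F\le e^{\varepsilon_0k_0}q_{k_0}+e^{\varepsilon_0}F'.$$
The symmetric inequality gives $(1-\beta)\int F'\le e^{\varepsilon_0}\int F$. The laws $P,P'$ of step 3 thus satisfy
$$P(E)\le\beta+\frac{e^{2\varepsilon_0}}{1-\beta}P'(E)\le e^{2\varepsilon_0}P'(E)+5\beta.$$
Composing with the test proves $(\varepsilon,\delta)$-DP.

### D.2 Accuracy of Algorithm 2

Let $S$ be resilient, and translate so that $\mu(S)=0$. The functions $q_0$ and $q_k$ are the maximum and the minimum of $e^{-\|y-\mu(T)\|^2/(2s^2)}$ over the at most $e^H$ sets $T$ of size $n-k$.

Put $a=\sigma/s$, so that $a\sqrt H=\varepsilon k/120$ and $a\le\sqrt H$. For a standard Gaussian $\xi$ and $p=\sqrt H/a\ge1$,
$$W:=\mathbb E\max_Te^{\langle\xi,\mu(T)\rangle/s}\le\big(e^He^{p^2a^2/2}\big)^{1/p}=e^{3a\sqrt H/2}.$$
Let $Z_*=(2\pi s^2)^{d/2}$. Expanding the square gives $Z_0\le Z_*W$. Jensen's inequality for $1/x$ and the symmetry of $\xi$ give $Z_k\ge Z_*e^{-a^2/2}/W$. Since $k_0\ge k/5$,
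$$\log(Z_0/Z_k)\le4a\sqrt H\le\varepsilon_0k_0/2.$$
So $\Gamma(S)=2k_0$, and the test passes with probability at least $1-\beta\ge0.95$.

The output density is a mixture of the densities $q_j/Z_j$, each at most $q_0/Z_k$. Since $\|y-\mu(T)\|^2\ge\|y\|^2/2-\sigma^2$, we have $q_0(y)\le e^{a^2/2}e^{-\|y\|^2/(4s^2)}$. Therefore
$$\mathbb E\,e^{\|\hat\mu\|^2/(8s^2)}\le2^de^{a^2}W\le2^de^k\le e^{2d}.$$
By Markov's inequality, $\|\hat\mu\|\le Cs\sqrt d$ with probability $0.95$. This is the claimed upper bound. ∎

### D.3 A lower bound for uniformly random data

**Lemma D.1.** *Let $x_1,\dots,x_n$ be independent and uniform in $\{\pm1\}^d$. Suppose $1\le\ell\le d/400$ and*
$$\gamma:=\delta+5\sqrt{d/n}\le\varepsilon e^{-2\ell}/8.$$
*Then every $(\varepsilon,\delta)$-DP algorithm has $\|\hat\mu-\mu(S)\|>d\sqrt\ell/(5\varepsilon n)$ with probability more than $1/2$.*

*Proof.* Suppose not. Put $R=d\sqrt\ell/(5\varepsilon)$ and $j=\lceil\ell/\varepsilon\rceil$. Then $\ell\le\varepsilon j\le2\ell$ and $2j\sqrt d\le R$. Let
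$$u=n(\hat\mu-\mu(S))+\nu,$$
where $\nu$ is independent and uniform in the ball of radius $R$. By assumption, $\|u\|\le2R$ with probability at least $1/2$.

*The error is nearly independent of some record.* Let $\tilde u=u$ if $\|u\|\le4R$, and let $\tilde u$ be a symbol $*$ otherwise. Consider the equal mixture of the point mass at $*$ and the uniform law on the ball of radius $4R$. Given $S$, the law of $\tilde u$ has density at most $2\cdot4^d$ with respect to this mixture. So the mutual information satisfies $I(S;\tilde u)\le3d$.

The records are independent, so some $i$ has $I(x_i;\tilde u)\le3d/n$. Let $x$ be a fresh uniform sign vector. By Pinsker's inequality, $(\tilde u,x_i)$ and $(\tilde u,x)$ are within total variation $\sqrt{3d/(2n)}$.

*The error must hide a shift.* Let $E$ be a Borel set of pairs whose first component has norm at most $3R$. Negate $x_i$ to obtain $S'$, and let $\hat\mu'$ and $u'$ be the corresponding output and smoothed error. Then
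$$n(\hat\mu'-\mu(S))+\nu=u'-2x_i,$$
and $(u',-x_i)$ has the law of $(u,x_i)$. Privacy, conditional on $S$ and $\nu$, therefore gives
$$\mathbb P((u,x_i)\in E)\le e^\varepsilon\,\mathbb P((u+2x_i,-x_i)\in E)+\delta.$$
Both events force $\|u\|\le4R$, so both are determined by $(\tilde u,x_i)$. Replace $x_i$ by $x$ at the cost of the total variation distance, and use the symmetry of $x$. We obtain
$$\mathbb P((u,x)\in E)\le e^\varepsilon\,\mathbb P((u-2x,x)\in E)+\gamma.\tag{4}$$

*Iterating the shift.* For $0\le t\le j$, let
$$p_t=\mathbb P\big(\|u-2tx\|\le2R,\ \langle u-2tx,x\rangle\ge0\big).$$
Each of these events forces $\|u\|\le3R$. So (4) gives $p_t\le e^\varepsilon p_{t+1}+\gamma$ for $t<j$, and hence
$$p_0\le e^{2\ell}(p_j+\gamma/\varepsilon).$$
By the symmetry of $x$, we have $p_0\ge1/4$. The event defining $p_j$ implies $\|u\|\le3R$ and $\langle u,x\rangle\ge2jd$. Hoeffding's inequality gives
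$$p_j\le\exp\big(-2j^2d^2/(9R^2)\big)\le e^{-5\ell}.$$
Thus $1/4\le e^{-3}+1/8$, which is false. ∎

### D.4 Completing the proofs

**Lower bound in Theorem 6.** The hypotheses imply $L\le d$. Rescale the dataset of Lemma C.2, with $g=1$, so that it is $(\sigma,\alpha)$-resilient with probability $0.9$. This gives
$$\mathrm{Err}(\mathcal R(\sigma,\alpha))\ge c\,(\sigma/\varepsilon)\sqrt{d/k},$$
which suffices when $\varepsilon^2n/d$ is at most a large constant.

Otherwise take $\ell=\frac1{400}\log(\varepsilon^2n/d)$. Since $\delta\le1/n$ and $L\le d$, the hypotheses of Lemma D.1 hold. The union bound in part 3 of Lemma C.2 applies equally to sign vectors, so the dataset is $(C\sqrt{kd}/n,\alpha)$-resilient with probability $0.95$. Rescaling by $\sigma n/(C\sqrt{kd})$ gives the lower bound $c\,(\sigma/\varepsilon)\sqrt{d\ell/k}$. ∎

**Corollary 4.1.** The lower bound is Lemma D.1 with $\ell=\frac1{400}\log(n/d)$. For the upper bound, take $k=\lfloor d/(2\log(n/d))\rfloor$. The hypotheses give $k\ge CL$ and $\log(en/k)\le2\log(n/d)$, so $k\log(en/k)\le d$. As above, the dataset is $(C\sqrt{kd}/n,\,k/n)$-resilient with probability $0.95$. Algorithm 2 then has error $C(d/n)\sqrt{\log(n/d)}$ with probability $0.9$. ∎
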